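# A Moment-Optimal Priority Sampling Scheme for Matroid Semi-Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Follow-the-Perturbed-Leader (FTPL) selects a basis of a matroid by running the greedy method on random scores. Its selection probabilities are not explicit, so importance weights are usually obtained by resampling. We study the weights that can instead be read off the score each arm had to beat. For Pareto scores proportional to given sizes, we prove that a greedy union of $k+1$ bases has total variance at most that of **every** unbiased scheme supported on $k$ bases. This holds for all matroids and all sizes. More generally, $a$ additional bases are sufficient, and in general necessary, to match the optimal moment of order $a+1$. In rank one, the variance statement is Szegedy's theorem on priority sampling, and the higher moments appear to be new even there. We also show that the absence of correlation between such weights characterizes matroids, and that a second draw of the scores recovers the second-moment bound of geometric resampling.

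## 1 Introduction

Semi-bandit feedback reveals only the coordinates of a loss vector that the learner selects, and most algorithms account for the others by importance weighting. The selected set is therefore a statistical sample as well as a decision. In the matroid semi-bandit problem (Kveton et al., 2014), this sample must be a basis of a matroid of rank $m$ on $d$ arms. Examples are spanning trees of a network and selections of items under quotas.

Chen and Honda (2026) proved that FTPL with Fréchet or Pareto perturbations has best-of-both-worlds regret on every matroid. Their algorithm chooses its action with one greedy run. It then spends up to $d$ further runs in expectation on geometric resampling (GR; Neu and Bartók, 2016), which estimates the inverse selection probabilities. Their analysis uses, for each arm $i$, the first arm $\kappa_i$ in the *unperturbed* order after which $i$ would be rejected.

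The same arm can be computed in the *perturbed* order. Its score is a threshold that $i$ must beat, and it does not depend on the perturbation of $i$. The probability of beating it has a closed form, whose reciprocal is an unbiased importance weight. It is not clear that these weights are useful. The greedy method does not aim at any prescribed selection probabilities, and in the multi-armed bandit the weights have infinite variance. We therefore ask: **how does a perturbed greedy basis, weighted by its own thresholds, compare with the best sampling design for the matroid?**

**Contribution of the Paper.** We show that, for multiplicative Pareto perturbations, one additional basis removes the entire gap in variance. Each further basis does the same for the next moment. These comparisons lose no constant factor, and the number of additional bases cannot be reduced. We also characterize when the weights are uncorrelated, and give two versions of the estimator that observe only one basis.

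The main obstacle is that existing analyses of such weights use a single threshold shared by all selected items. In a general matroid, each arm has its own. We proceed in two steps. First, we express each moment through the scores of the *rejected* arms, which the greedy method minimizes. This lets us split the matroid into minors. Second, we prove a deterministic inequality between the thresholds for $j+1$ bases and those for $j$ bases. In expectation, it exchanges one basis for one power of the moment.

### 1.1 Related Work

**Priority sampling.** For matroids of rank one, our scheme is the priority sampling of Duffield et al. (2007), whose selection rule goes back to Ohlsson (1998). They conjectured that $k+1$ samples match the optimal total variance for $k$ samples, and Szegedy (2006) proved this from an integral formula for the variance. That theorem is the closest earlier result. Daliri et al. (2024) gave a short proof of a weaker bound, and noted that their method does not recover the full theorem. Lemma 4.4 builds on their idea of bounding a threshold by an unbiased estimate of the total size. Conditioning on the other scores is the rank-conditioning method of Cohen and Kaplan (2008). Ting (2022) gave general conditions under which it makes products of weights unbiased.

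**Random greedy bases.** The thresholds are the Vickrey prices of a matroid auction. Janson and Sorkin (2013, Lemma 3.8) showed that the prices of a set of winners depend only on the other bids. Together with Ting's argument, this gives Theorem 3.3(i), so the new part of that theorem is the converse. Lemma 4.5 uses the correlation-gap argument of Calinescu et al. (2007). Chekuri et al. (2024) bounded the correlation gap of matroid unions, which concerns expected rank and carries a multiplicative loss.

**Importance weights for FTPL.** Chen et al. (2026) accelerated GR for $m$-sets. Theorem 3.5 instead uses a fixed number of draws, on any matroid. Its proof extends the submultiplicativity argument of Chen and Honda (2026, Appendix D.3) to unequal sizes. In reliability theory this property is called "new better than used" (Esary et al., 1970). The symmetrization in that proof is the device behind Lahiri's (1951) unbiased ratio estimator.

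## 2 Preliminaries

We write $x(S)=\sum_{i\in S}x_i$, and write $S+i$ and $S-i$ for adding and removing an arm. Appendix A summarizes the notation.

### 2.1 Matroids & Sampling Designs

Let $\mathcal N$ be a loopless matroid on a ground set $E$, with rank function $\mathrm{rk}$ and closure $\mathrm{cl}$. The convex hull of its independent sets is (Edmonds, 1971)
$$P(\mathcal N)=\{p\ge 0:\ p(S)\le \mathrm{rk}(S)\text{ for all }S\subseteq E\}.$$

Throughout, $\mathcal M$ is a loopless matroid of rank $m$ on $[d]$. The sets covered by $k$ bases of $\mathcal M$ are the independent sets of a matroid $\mathcal M^k$. By the partition theorem of Edmonds (1965), $I$ is independent in $\mathcal M^k$ if and only if
$$|S|\le k\,\mathrm{rk}_{\mathcal M}(S)\quad\text{for all }S\subseteq I. \tag{1}$$
This can be tested, and a cover found, in polynomial time.

A *design* on $\mathcal N$ is any random vector $Y$ with $\mathbb E Y_i=1$ for all $i$ whose support is independent in $\mathcal N$. Observing a loss vector $\ell$ on this support gives the unbiased estimates $\ell_iY_i$.

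Let $v_i>0$ be known *sizes*, such as bounds on $|\ell_i|$. For $\gamma>0$, define
$$\mathrm{Opt}_\gamma(\mathcal N,v)=\min_{Y}\sum_i\mathbb E|v_iY_i|^{1+\gamma}=\min_{p\in P(\mathcal N)}\sum_i\frac{v_i^{1+\gamma}}{p_i^{\gamma}}. \tag{2}$$
To see the second equality, put $p_i=\mathbb P[Y_i\ne0]$. Then $p\in P(\mathcal N)$, and Hölder's inequality gives $\mathbb E|Y_i|^{1+\gamma}\ge p_i^{-\gamma}$. Equality holds if one draws an independent set with marginals $p$ and uses the weights $1/p_i$.

### 2.2 Perturbed Greedy Bases

Let the scores $q_i$ be independent and continuous, with $G_i(z)=\mathbb P[q_i>z]>0$ for all $z$. Let $B$ be the basis of $\mathcal N$ found by the greedy method. We ignore ties, which have probability zero. Two models are relevant.

- In the *additive model* of Chen and Honda, $q_i=r_i-\lambda_i$, where the $r_i$ are i.i.d. Fréchet or Pareto variables.
- In the *multiplicative model*, $q_i=v_i/u_i$, where the $u_i$ are i.i.d. uniform on $(0,1)$. Thus $1/u_i$ is a Pareto variable.

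Taking logarithms shows that the second model, with $v_i=e^{-\lambda_i}$, is FTPL with exponential perturbations, as used by Neu and Bartók (2016). We work in the multiplicative model unless stated otherwise.

### 2.3 Threshold Weights

Let $R_z=\{j:q_j>z\}$. The *threshold* $\tau_i\in[-\infty,\infty)$ of arm $i$ is defined by
$$\tau_i>z\iff i\in\mathrm{cl}(R_z-i). \tag{3}$$
It depends only on the other scores $q_{-i}$, and $i\in B$ if and only if $q_i>\tau_i$. Each threshold can be computed with $O(d)$ independence tests in $\mathcal N$. In either model, put
$$\pi_i=G_i(\tau_i),\qquad X_i=\frac{\mathbf 1[i\in B]}{\pi_i}.$$
Since $\pi_i=\mathbb P[i\in B\mid q_{-i}]$, the vector $X$ is a design on $\mathcal N$. We call it the vector of *threshold weights*. The selection probability of arm $i$ is $\phi_i=\mathbb E\pi_i$.

In the multiplicative model, let $s_i=\max\{v_i,\tau_i\}$, so that $\pi_i=v_i/s_i$. For $\gamma\ge0$, the quantity to compare with (2) is
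$$\mathrm{Mom}_\gamma(\mathcal N,v)=\sum_i\mathbb E(v_iX_i)^{1+\gamma}=\mathbb E\sum_{i\in B}s_i^{1+\gamma}=\sum_iv_i\,\mathbb E s_i^\gamma. \tag{4}$$
It is homogeneous of degree $1+\gamma$ in $v$.

## 3 Main Results

Our main theorem compares threshold weights with the best design. It is proved in Section 4.

**Theorem 3.1.** *Let $k\ge1$ and $a\ge0$ be integers. For every $\mathcal M$ and all sizes $v$,*
$$\mathrm{Mom}_\gamma(\mathcal M^{k+a},v)\le\mathrm{Opt}_\gamma(\mathcal M^k,v)\qquad\text{if }0<\gamma\le a.$$
*If $a<\gamma<a+1$, the inequality holds with its right-hand side multiplied by $\Gamma(1+a-\gamma)$.*

Taking $a=\gamma=1$ shows that the threshold weights $X$ on $\mathcal M^{k+1}$ satisfy
$$\sum_i\mathrm{Var}(v_iX_i)\le\sum_i\mathrm{Var}(v_iY_i)\quad\text{for every design }Y\text{ on }\mathcal M^k. \tag{5}$$
The case $a=0$ says that, with no additional basis, every moment of order strictly between one and two is optimal up to a factor depending only on that order.

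The next result shows that fewer bases do not suffice. Its proof is in Appendix C.

**Theorem 3.2.** *The following hold already for matroids of rank one.*

1. *For every $k\ge1$, $a\ge 0$ and $\gamma\ge a+1$, the ratio*
$$\frac{\mathrm{Mom}_\gamma(\mathcal M^{k+a},v)-\sum_iv_i^{1+\gamma}}{\mathrm{Opt}_\gamma(\mathcal M^k,v)-\sum_iv_i^{1+\gamma}}$$
*has no finite upper bound.*
2. *For $k=1$, $a\in\{0,1\}$ and $a<\gamma<a+1$, the factor $\Gamma(1+a-\gamma)$ cannot be lowered.*

To estimate sums, one must also control correlations. Threshold weights make sense for any family $\mathcal A$ of $m$-subsets covering $[d]$: select the member with the largest total score, and let $\tau_i$ be the value of $q_i$ above which that member contains $i$.

**Theorem 3.3.**

*(i) On a matroid, in either model, $\mathbb E\prod_{i\in I}X_i=1$ for every independent set $I$.*

*(ii) Consider any such family $\mathcal A$ in the additive model, with any fixed $\lambda$. Then $\mathbb E[X_iX_j]\ge1$ for all distinct $i,j$ that lie in a common action. Equality holds for all these pairs if and only if $\mathcal A$ is the family of bases of a matroid.*

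Theorems 3.1 and 3.3 have the following consequences. They and Theorem 3.3 are proved in Appendix D.

**Corollary 3.4.** *Let $k\ge1$.*

*(i) Let $X$ be the threshold weights on $\mathcal M^{k+1}$, and let $Y$ be any design on $\mathcal M^k$. Taking maxima over all $\ell$ with $|\ell_i|\le v_i$,*
$$\max_\ell\mathrm{Var}\Big(\sum_i\ell_iX_i\Big)\le\max_\ell\mathrm{Var}\Big(\sum_i\ell_iY_i\Big).$$

*(ii) One perturbed greedy basis of an auxiliary matroid, followed by a uniform choice among $k+1$ sets, gives a design $Y$ on $\mathcal M$ itself with*
$$\sum_i\mathbb E(v_iY_i)^2\le(1+1/k)\,\mathrm{Opt}_1(\mathcal M,v).$$

Regret analyses usually need a bound for each arm. For GR, this bound on the second moment is $2/\phi_i$. Averaging thresholds over two draws achieves it without observing any more losses.

**Theorem 3.5.** *Draw $n\ge2$ independent score vectors on $\mathcal M$. Let $B$ be the greedy basis of the first, and let $\bar\pi_i$ be the average of the $n$ values of $\pi_i$. Then $\tilde X_i=\mathbf 1[i\in B]/\bar\pi_i$ satisfies*
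$$\mathbb E\tilde X_i=1,\qquad \mathbb E\tilde X_i^2\le\frac n{n-1}\cdot\frac1{\phi_i}.$$
*The constant $n/(n-1)$ is best possible.*

For $n=2$, this takes $O(md)$ independence tests in the worst case, compared with the expected $O(d^2)$ bound for GR. Appendix E gives the proof and illustrates its use in FTPL.

## 4 Moment Analysis

We state five lemmas and deduce Theorem 3.1. The deterministic lemmas are proved in Appendix B, and the others in Appendix C.

### 4.1 Moment Decomposition

For a chain $\varnothing=S_0\subset S_1\subset\dots\subset S_h=E$, put $E_b=S_b\setminus S_{b-1}$. Let $\mathcal N[b]$ be the matroid on $E_b$ obtained by restricting $\mathcal N$ to $S_b$ and contracting $S_{b-1}$. Vectors are restricted to $E_b$ without further mention.

**Lemma 4.1 (rejected scores).** *For $\gamma>0$,*
$$\mathrm{Mom}_\gamma(\mathcal N,v)=\sum_iv_i^{1+\gamma}+\gamma\,\mathbb E\sum_{i\notin B}q_i^{1+\gamma}.$$
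*Consequently, $\mathrm{Mom}_\gamma(\mathcal N,v)\le\sum_b\mathrm{Mom}_\gamma(\mathcal N[b],v)$ for every chain whose minors are loopless.*

We use the chain determined by an optimal design. The following is the standard structure of a lexicographically optimal base (Fujishige, 1980).

**Lemma 4.2 (optimal design).** *Let $p$ attain the minimum in (2). Let $z_1>\dots>z_h$ be the distinct values of $v_i/p_i$, and put $S_b=\{i:v_i/p_i\ge z_b\}$. Then the restriction of $p$ to $E_b$ lies in $P(\mathcal N[b])$.*

On each of these minors, the size vector is thus a multiple of a point of the polytope.

### 4.2 Effect of an Additional Basis

Let $\mathcal N$ and $\mathcal N'$ have the same ground set. We say that $\mathcal N'$ *reinforces* $\mathcal N$ if, for every set $A$, every $i\notin A$ and every arm $e$,
$$i\in\mathrm{cl}_{\mathcal N'}(A)\ \Longrightarrow\ i\in\mathrm{cl}_{\mathcal N}(A-e). \tag{6}$$
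In words, a set that blocks $i$ in $\mathcal N'$ still blocks it in $\mathcal N$ after losing any one arm.

**Lemma 4.3.** *For every $j\ge1$, $\mathcal M^{j+1}$ reinforces $\mathcal M^j$. If $\mathcal N'$ reinforces $\mathcal N$, then $P(\mathcal N)\subseteq P(\mathcal N')$, and $\mathcal N'[b]$ reinforces $\mathcal N[b]$ for every chain and every $b$.*

The next inequality is the central step. It holds for each realization of the scores.

**Lemma 4.4 (threshold comparison).** *Suppose that $\mathcal N'$ reinforces the loopless matroid $\mathcal N$. Using the same scores, compute $B$ and $s$ in $\mathcal N$, and $s'$ in $\mathcal N'$. Then, for all $p\in P(\mathcal N)$ and $\beta>0$,*
$$\sum_ip_i\,(s_i')^\beta\le\sum_{i\in B}s_i^\beta.$$

If $v\in P(\mathcal N)$, we may take $p=v$. By (4), taking expectations gives
$$\mathrm{Mom}_\beta(\mathcal N',v)\le\mathrm{Mom}_{\beta-1}(\mathcal N,v)\qquad(\beta\ge1). \tag{7}$$
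The last lemma handles the exponent that remains when the additional bases have been used.

**Lemma 4.5.** *If $v\in P(\mathcal N)$ and $0\le\beta<1$, then $\mathrm{Mom}_\beta(\mathcal N,v)\le\Gamma(1-\beta)\,v(E)$.*

### 4.3 Proof of Theorem 3.1

Let $p$ be optimal for $\mathrm{Opt}_\gamma(\mathcal M^k,v)$, and take the chain of Lemma 4.2. Fix $b$ and write $\mathcal N_j=(\mathcal M^{k+j})[b]$. By Lemmas 4.2 and 4.3, $\mathcal N_{j+1}$ reinforces $\mathcal N_j$ and $p\in P(\mathcal N_j)$ for all $j\ge0$. Since $p>0$, these minors are loopless.

Suppose that $a\le\gamma<a+1$. Applying (7) $a$ times and then Lemma 4.5 gives
$$\mathrm{Mom}_\gamma(\mathcal N_a,p)\le\mathrm{Mom}_{\gamma-a}(\mathcal N_0,p)\le\Gamma(1+a-\gamma)\,p(E_b).$$
The same argument with exponent $a$ gives $\mathrm{Mom}_a(\mathcal N_a,p)\le p(E_b)$, whatever the value of $\gamma$. Hence, if $\gamma<a$, Jensen's inequality and (4) give
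$$\frac{\mathrm{Mom}_\gamma(\mathcal N_a,p)}{p(E_b)}\le\left(\frac{\mathrm{Mom}_a(\mathcal N_a,p)}{p(E_b)}\right)^{\gamma/a}\le1.$$
In both cases $\mathrm{Mom}_\gamma(\mathcal N_a,p)\le C\,p(E_b)$, where $C$ is the factor claimed in the theorem.

Finally, $v=z_bp$ on $E_b$. Lemma 4.1 and homogeneity yield
$$\mathrm{Mom}_\gamma(\mathcal M^{k+a},v)\le C\sum_bz_b^{1+\gamma}p(E_b)=C\sum_i\frac{v_i^{1+\gamma}}{p_i^\gamma}=C\,\mathrm{Opt}_\gamma(\mathcal M^k,v).\qquad\square$$

## 5 Conclusion

A Pareto-perturbed greedy basis determines its own importance weights. On every matroid, $a$ additional bases make these weights as good as the best design in the moment of order $a+1$, although that design is never computed. Our moment bounds concern multiplicative perturbations. They do not show that GR can be removed from the additive algorithm of Chen and Honda while preserving its regret guarantees. Another remaining question is the exact constant in Theorem 3.1 when $a\ge2$ and $a<\gamma<a+1$.

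## A Notation

| Symbol | Meaning |
|---|---|
| $\mathcal M^k$ | Matroid of sets covered by $k$ bases of $\mathcal M$ |
| $\mathcal N[b]$ | The $b$-th minor along a chain |
| $v_i,\ q_i,\ \tau_i$ | Size, score and threshold of arm $i$ |
| $B,\ R_z$ | Greedy basis, and the arms with score above $z$ |
| $s_i$ | $\max\{v_i,\tau_i\}$ |
| $\pi_i,\ \phi_i$ | Conditional and unconditional selection probabilities |
| $X_i$ | Threshold weight |

## B Structural Properties of Thresholds

### B.1 Proof of Lemma 4.2

Since $\mathcal N$ is loopless, the minimum is finite and $p>0$. Call $S$ *tight* if $p(S)=\mathrm{rk}(S)$. By submodularity, unions and intersections of tight sets are tight. Each arm $i$ lies in a tight set, because otherwise we could increase $p_i$. Let $T_i$ be the smallest one.

For $j\in T_i-i$, moving a small amount of mass from $p_j$ to $p_i$ preserves feasibility. The derivative of the objective in this direction is
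$$\gamma\big((v_j/p_j)^{1+\gamma}-(v_i/p_i)^{1+\gamma}\big).$$
Optimality therefore gives $v_j/p_j\ge v_i/p_i$. It follows that $S_b=\bigcup_{i\in S_b}T_i$ is tight.

For $A\subseteq E_b$, we now have
$$p(A)=p(A\cup S_{b-1})-p(S_{b-1})\le\mathrm{rk}(A\cup S_{b-1})-\mathrm{rk}(S_{b-1}).$$
The right-hand side is the rank of $A$ in $\mathcal N[b]$. $\square$

### B.2 Proof of Lemma 4.3

Suppose that $i\notin A$ and that $A$ spans $i$ in $\mathcal M^{j+1}$. Choose a circuit $C$ of $\mathcal M^{j+1}$ with $i\in C\subseteq A+i$, and let $\rho=\mathrm{rk}_{\mathcal M}(C)$.

Every proper subset of $C$ is independent in $\mathcal M^{j+1}$, so (1) gives $|C|>(j+1)\rho$. On the other hand, $C-i$ can be partitioned into $j+1$ independent sets of $\mathcal M$, each of size at most $\rho$. Hence each has size exactly $\rho$.

Given $e$, choose $j$ of these sets that avoid $e$, and let $U$ be their union. Then $U$ is independent in $\mathcal M^j$. The set $U+i$ has $j\rho+1$ elements and rank $\rho$ in $\mathcal M$, so it is dependent in $\mathcal M^j$. Thus $U\subseteq A-e$ spans $i$ in $\mathcal M^j$, which proves (6).

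Next, suppose that $\mathcal N'$ reinforces $\mathcal N$. Taking $e=i$ in (6) shows that every dependent set of $\mathcal N'$ is dependent in $\mathcal N$. Hence $P(\mathcal N)\subseteq P(\mathcal N')$.

Finally, the closure of $A\subseteq E_b$ in $\mathcal N[b]$ is $\mathrm{cl}_{\mathcal N}(A\cup S_{b-1})\cap E_b$, and likewise for $\mathcal N'$. Applying (6) to $A\cup S_{b-1}$ with $i,e\in E_b$ proves the claim about minors. $\square$

### B.3 Proof of Lemma 4.4

Ranks and closures without a subscript refer to $\mathcal N$. Fix $z>0$ and put
$$R=R_z,\qquad I=B\cap R,\qquad H=\{i\in B:s_i>z\}.$$
By the greedy rule, $I$ is a basis of $R$. Selected arms satisfy $q_i\ge s_i$, so $H\subseteq I$. We claim that
$$\{i:s_i'>z\}\subseteq\mathrm{cl}(H). \tag{8}$$

First consider $e\in I\setminus H$. Then $v_e\le z$ and $\tau_e\le z$. By (3), $e\notin\mathrm{cl}(R-e)$, so $R-e$ has rank $|I|-1$. Therefore
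$$\mathrm{cl}(R-e)=\mathrm{cl}(I-e). \tag{9}$$

Now let $s_i'>z$. We show that $i\in\mathrm{cl}(R)$, and that $i\in\mathrm{cl}(R-e)$ for every $e\in I\setminus H$.

- If $v_i>z$, then $i\in R$. Moreover $i\ne e$, because $v_e\le z$.
- Otherwise, the threshold of $i$ in $\mathcal N'$ exceeds $z$. Then $i\in\mathrm{cl}_{\mathcal N'}(R-i)$ by (3), and both conclusions follow from (6).

Since $I$ is independent and spans $i$, it has a unique minimal subset that spans $i$. By (9), this subset avoids every $e\in I\setminus H$. It is therefore contained in $H$, which proves (8).

Because $p\in P(\mathcal N)$, (8) gives
$$\sum_ip_i\mathbf 1[s_i'>z]\le\mathrm{rk}(H)=\sum_{i\in B}\mathbf 1[s_i>z].$$
Multiplying by $\beta z^{\beta-1}$ and integrating over $z>0$ completes the proof. $\square$

## C Analysis of the Moments

### C.1 Proof of Lemma 4.1

Condition on $q_{-i}$. The score $q_i$ has density $v_i/z^2$ on $[v_i,\infty)$, and $i$ is rejected exactly when $q_i<s_i$. Hence
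$$\gamma\,\mathbb E\big[q_i^{1+\gamma}\mathbf 1[i\notin B]\mid q_{-i}\big]=\gamma\int_{v_i}^{s_i}v_iz^{\gamma-1}\,dz=v_is_i^\gamma-v_i^{1+\gamma}.$$
Taking expectations and summing over $i$ proves the identity, by (4).

For the inequality, use the same scores in all the minors. The union $B^\circ$ of their greedy bases is a basis of $\mathcal N$. The greedy method depends only on the order of the scores, so $B$ maximizes $\sum_{i\in B}q_i^{1+\gamma}$ over all bases. Thus
$$\sum_{i\notin B}q_i^{1+\gamma}\le\sum_{i\notin B^\circ}q_i^{1+\gamma}.$$
Now apply the identity to $\mathcal N$ and to each minor. $\square$

### C.2 Proof of Lemma 4.5

The case $\beta=0$ follows from (4), so let $\beta>0$. Put $V=v(E)$, and let $\xi$ be a standard exponential variable.

Give each arm $i$ an independent exponential clock of rate $v_i$. Let $C_t$ be the set of arms whose clocks have rung by time $t$, and let $g(t)=\mathbb E\,\mathrm{rk}(C_t)$. Since $v\in P(\mathcal N)$,
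$$g'(t)=\mathbb E\,v\big(E\setminus\mathrm{cl}(C_t)\big)\ge V-g(t).$$
Therefore $g(t)\ge V(1-e^{-t})=V\,\mathbb E\min\{t,\xi\}$.

The set $R_{1/t}$ contains each arm $i$ independently with probability $\min\{1,tv_i\}\ge1-e^{-tv_i}$. Its expected rank is thus at least $g(t)$. Also,
$$\mathbb P[i\in B\cap R_{1/t}\mid q_{-i}]=v_i\min\{t,1/s_i\}.$$
Since $|B\cap R_{1/t}|=\mathrm{rk}(R_{1/t})$, summing gives
$$\sum_iv_i\,\mathbb E\min\{t,1/s_i\}\ge V\,\mathbb E\min\{t,\xi\}.$$
Subtracting both sides from $tV$, we obtain
$$\sum_iv_i\,\mathbb E(t-1/s_i)_+\le V\,\mathbb E(t-\xi)_+.$$

For $x>0$, we have $x^{-\beta}=\beta(1+\beta)\int_0^\infty(t-x)_+\,t^{-\beta-2}\,dt$. Integrating the last inequality accordingly yields
$$\sum_iv_i\,\mathbb Es_i^\beta\le V\,\mathbb E\xi^{-\beta}=V\,\Gamma(1-\beta).\qquad\square$$

### C.3 Proof of Theorem 3.2

In rank one, the greedy basis of $\mathcal M^j$ consists of the $j$ highest-scoring arms.

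For the first claim, take $k-1$ arms of size $L$ and $a+2$ arms of size $1$. In (2), choose $p_i=1$ for the former and $p_i=1/(a+2)$ for the latter. This bounds the denominator by $(a+2)^{1+\gamma}$.

The greedy basis of $\mathcal M^{k+a}$ rejects only the lowest score. By Lemma 4.1, the numerator equals $\gamma\,\mathbb E(\min_iq_i)^{1+\gamma}$. As $L\to\infty$, this minimum increases to a variable $Z$ with $\mathbb P[Z>z]=z^{-(a+2)}$ for $z\ge1$. Since $1+\gamma\ge a+2$, we have $\mathbb EZ^{1+\gamma}=\infty$. Monotone convergence proves the claim.

For the second claim, take $d$ arms of size $1$. Then $\mathrm{Opt}_\gamma(\mathcal M,v)=d^{1+\gamma}$. In $\mathcal M^{1+a}$, the variable $1/\tau_i$ is the $(a+1)$-th smallest of $d-1$ uniform variables, so it has law $\mathrm{Beta}(a+1,d-a-1)$. Hence
$$\frac{\mathrm{Mom}_\gamma(\mathcal M^{1+a},v)}{\mathrm{Opt}_\gamma(\mathcal M,v)}=\frac{\Gamma(1+a-\gamma)}{a!}\cdot\frac{\Gamma(d)}{d^\gamma\,\Gamma(d-\gamma)}.$$
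The second factor tends to one as $d\to\infty$, and $a!=1$. $\square$

## D Correlations of Threshold Weights

### D.1 Proof of Theorem 3.3

**Part (i).** Condition on the scores outside $I$. They determine the best basis $B_I$ containing $I$. For $i\in I$, they also determine
$$\theta_i=\max\{q_j:\ j\notin B_I,\ B_I-i+j\text{ is a basis}\},$$
where $\max\varnothing=-\infty$.

A basis is optimal if and only if no single exchange improves it. Exchanges that retain $I$ cannot improve $B_I$. Therefore
$$I\subseteq B\iff B=B_I\iff q_i>\theta_i\text{ for all }i\in I.$$
Applied to a singleton, this shows that $\tau_i$ is the score of the best replacement for $i$ in $B_{\{i\}}$. On the event $I\subseteq B$, we have $B_{\{i\}}=B=B_I$, and hence $\tau_i=\theta_i$, for every $i\in I$. Thus
$$\prod_{i\in I}X_i=\prod_{i\in I}\frac{\mathbf 1[q_i>\theta_i]}{G_i(\theta_i)}.$$
The factors on the right are conditionally independent, and each has conditional mean one.

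**Part (ii).** Condition on the scores outside $\{i,j\}$. For $S\subseteq\{i,j\}$, let $c_S$ be the largest value of $q(A\setminus\{i,j\})$ over actions with $A\cap\{i,j\}=S$, or $-\infty$ if there is none. By assumption, $c_{\{i,j\}}$ is finite. Put
$$x=c_{\{j\}}-c_{\{i,j\}},\qquad y=c_{\{i\}}-c_{\{i,j\}},\qquad z=c_\varnothing-c_{\{i,j\}}.$$
Both arms are selected exactly when $q_i>x$, $q_j>y$ and $q_i+q_j>z$. On this event, $\tau_i=\max\{x,z-q_j\}\ge x$.

If $q_i>x$, then the best action containing $j$ also contains $i$. The event that both are selected is therefore $\{q_i>x,\ j\text{ is selected}\}$. It follows that
$$X_iX_j\ge\frac{\mathbf 1[q_i>x]}{G_i(x)}\,X_j. \tag{10}$$
Integrating first over $q_j$ and then over $q_i$ shows that the right-hand side has mean one. Hence $\mathbb E[X_iX_j]\ge1$. For matroids, part (i) gives equality.

For the converse, we use the theorem of Gelfand et al. (1987): a family of $m$-sets is the family of bases of a matroid if and only if every edge of the convex hull of its indicator vectors is parallel to a difference of two unit vectors. If $\mathcal A$ is not such a family, some edge joins actions $A,A'$ with $|A\setminus A'|\ge2$. Choose distinct $i,j\in A\setminus A'$.

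Let $q^0$ be a score vector whose maximizers are exactly $A$ and $A'$. All actions have the same size, so we may add a large constant to every coordinate. We can thus assume that $q^0$ lies in the interior of the support of the scores.

In a small neighborhood of $q^0$, the two best actions are $A$ and $A'$. The part of this neighborhood where $A$ wins has positive probability. There, both $i$ and $j$ are selected. Moreover, the unique best action avoiding $i$ is $A'$, which also avoids $j$. Hence $c_\varnothing>c_{\{j\}}+q_j$, and so $\tau_i=z-q_j>x$.

The threshold $\tau_i$ is close to $q_i^0$, where the density of $q_i$ is positive. Thus $G_i(\tau_i)<G_i(x)$. Inequality (10) is then strict with positive probability, and $\mathbb E[X_iX_j]>1$. $\square$

### D.2 Proof of Corollary 3.4

**Part (i).** Every pair of arms is independent in $\mathcal M^{k+1}$. By Theorem 3.3(i), the $X_i$ are uncorrelated, so the left-hand side equals $\sum_i\mathrm{Var}(v_iX_i)$. Averaging over independent uniform signs in $\ell_i=\pm v_i$ shows that the right-hand side is at least $\sum_i\mathrm{Var}(v_iY_i)$. Now apply (5).

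**Part (ii).** Replace each arm $i$ by $k$ parallel copies of size $v_i/k$. Call the resulting matroid and sizes $\widetilde{\mathcal M}$ and $\tilde v$. Compute the greedy basis and the threshold weights $X$ on $\widetilde{\mathcal M}^{k+1}$. Partition this basis into $k+1$ independent sets of $\widetilde{\mathcal M}$, possibly empty, and choose one uniformly.

The chosen set contains at most one copy of each arm, and it corresponds to an independent set of $\mathcal M$. Put $Y_i=\frac{k+1}{k}X_{i'}$ if it contains the copy $i'$ of $i$, and $Y_i=0$ otherwise. Then $\mathbb EY_i=1$, and Theorem 3.1 gives
$$\sum_i\mathbb E(v_iY_i)^2=(k+1)\,\mathrm{Mom}_1(\widetilde{\mathcal M}^{k+1},\tilde v)\le(k+1)\,\mathrm{Opt}_1(\widetilde{\mathcal M}^k,\tilde v).$$

The copies of an independent set of $\mathcal M$ together form an independent set of $\widetilde{\mathcal M}^k$. So, for $p\in P(\mathcal M)$, assigning $p_i$ to every copy of $i$ gives a point of $P(\widetilde{\mathcal M}^k)$. This shows that $\mathrm{Opt}_1(\widetilde{\mathcal M}^k,\tilde v)\le\mathrm{Opt}_1(\mathcal M,v)/k$. $\square$

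## E Weights from Several Draws

### E.1 Proof of Theorem 3.5

Fix $i$, and let $\pi^{(1)},\dots,\pi^{(n)}$ be the $n$ values of $\pi_i$. They are i.i.d., and conditionally on them $i\in B$ has probability $\pi^{(1)}$. By symmetry, every $f\ge0$ satisfies
$$\mathbb E\big[\mathbf 1[i\in B]f(\bar\pi_i)\big]=\mathbb E\big[\pi^{(1)}f(\bar\pi_i)\big]=\mathbb E\big[\bar\pi_if(\bar\pi_i)\big].$$
Hence $\mathbb E\tilde X_i=1$ and $\mathbb E\tilde X_i^2=\mathbb E[1/\bar\pi_i]$.

Let $Q(x)=\mathbb P[\pi_i>x]$. For equal sizes and $0<x<1$, this is the auxiliary function $\mathbb Q_i^*$ of Chen and Honda. In general, (3) gives
$$Q(x)=\mathbb P[i\notin\mathrm{cl}(U_x)]\qquad(0<x<1),$$
where $U_x$ contains each $j\ne i$ independently with probability $\min\{1,xv_j/v_i\}$.

The union of independent sets of the form $U_x$ and $U_y$ is stochastically contained in $U_{x+y}$. If this union does not span $i$, neither of its two parts does. Since also $Q=0$ on $[1,\infty)$, we obtain
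$$Q(x+y)\le Q(x)Q(y)\qquad(x,y>0).$$
Integrating over $y$ gives $\int_x^\infty Q\le\phi_iQ(x)$.

For $t>0$, let $\widehat Q(t)=\int_0^\infty e^{-tx}Q(x)\,dx$. Multiplying the last inequality by $e^{-tx}$ and integrating gives
$$\frac{\phi_i-\widehat Q(t)}{t}\le\phi_i\widehat Q(t).$$
Therefore $\mathbb Ee^{-t\pi_i}=1-t\widehat Q(t)\le(1+t\phi_i)^{-1}$, and
$$\mathbb E\frac1{\bar\pi_i}=n\int_0^\infty\big(\mathbb Ee^{-t\pi_i}\big)^n\,dt\le\frac n{(n-1)\phi_i}.$$

For sharpness, take rank one and equal sizes. Then $\phi_i=1/d$, and $d\pi_i$ converges in law to a standard exponential variable. Fatou's lemma gives $\liminf_{d\to\infty}\phi_i\,\mathbb E[1/\bar\pi_i]\ge n/(n-1)$. $\square$

### E.2 Use in FTPL

The standard potential argument turns Theorem 3.5 into a regret bound. Let $d>m$, and let the losses $\ell_t\in[0,1]^d$ be adversarial. In round $t$, use the sizes $v_i=e^{-\eta\hat L_{t,i}}$, play $B$, and add $\hat\ell_{t,i}=\ell_{t,i}\tilde X_i$ to the cumulative estimate $\hat L_{t,i}$. Take $n=2$ and $\hat L_1=0$.

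With i.i.d. standard exponential variables $\xi_i$, define
$$\Phi(\lambda)=\mathbb E\min_{A\text{ a basis}}\sum_{i\in A}(\lambda_i-\xi_i).$$
Its gradient is the vector $\phi(\lambda)$ of selection probabilities. Lowering the other sizes can only lower $\tau_i$, so $\phi_i(\lambda+y)\ge e^{-y_i}\phi_i(\lambda)$ for $y\ge0$. Integrating along the segment from $\lambda$ to $\lambda+y$ gives
$$\Phi(\lambda+y)-\Phi(\lambda)\ge\sum_i\phi_i(\lambda)\,(y_i-y_i^2/2).$$
For $y=\eta\hat\ell_t$, Theorem 3.5 bounds the expected quadratic term by $\eta^2d$.

Every basis $A$ satisfies $\Phi(\lambda)\le\lambda(A)-m$. With $c=\log(d/m)$, we also have
$$-\Phi(0)\le mc+d\,\mathbb E(\xi_1-c)_+=mc+m.$$
Summing over $T$ rounds bounds the pseudo-regret by $mc/\eta+\eta dT$. For $\eta=\sqrt{mc/(dT)}$, this equals $2\sqrt{mdT\log(d/m)}$. The bound has a factor $\sqrt{\log(d/m)}$ that the rate of Chen and Honda avoids, while the algorithm draws exactly two perturbation vectors per round.
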